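# Tight Conditional Lower Bounds for the Factorization of Multi-Layer Attributed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Communities in a network with several layers and node attributes can be estimated by least squares. Because $n$ nodes have $k^n$ assignments to $k$ communities, the label matrix is often relaxed to a real matrix. The penalized alternating factorization (PAF) of Liu, Wang and Liu converges to a critical point of a penalized form of this relaxation. We study the worst-case cost of approaching the global minimum instead. First, with unrestricted numbers of layers and attributes, the exact relaxed problem has complexity $2^{\Theta(nk)}$, up to polynomial factors, under the exponential time hypothesis. This holds for every fixed $k$, with absolute constants in the exponent. For large fixed $k$, the relaxation is then exponentially harder than enumerating all labelings. Second, for one undirected layer $A$ and attributes $X$ of weight $\omega$, a spectral algorithm comes within $3\omega^2\|XX^T\|_F^2/\sigma_k(A)^2$ of the minimum. When $k$ and the number of attributes may grow, this error is optimal up to an absolute constant unless P = NP. The lower bound holds for disjoint cliques with arbitrarily weak binary attributes, and also applies to the PAF objective with any fixed penalties.

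**Keywords:** community detection; matrix factorization; multi-layer attributed network; exponential time hypothesis; hardness of approximation

## 1. Introduction

Relational data often record several kinds of ties among the same units, together with measurements on each unit. If these sources reflect one community structure, it is natural to fit them jointly. Liu, Wang and Liu [1] do so by a least-squares factorization with a common label matrix. To avoid a search through $k^n$ labelings, they let this matrix take real values. They then split it into two penalized copies and prove that the resulting alternating scheme, PAF, converges to a critical point. Two questions remain. How close to the global minimum can an efficient method get? And is the relaxed problem easier than the discrete one?

What is known depends on the type of network. For a single undirected network without attributes, an eigendecomposition solves the relaxed problem.

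For an attributed network, covariate-assisted spectral clustering [2] uses the leading eigenvectors of a squared graph matrix plus a multiple of $XX^T$. Its guarantees are statistical. For positive semidefinite $A$, the optimization problem in [1] is equivalent to one that Ayral et al. [3] study in quantum embedding. They give a convex relaxation that is exact under a spectral gap, and a perturbation expansion that also needs a gap. Some related problems over matrices with orthonormal columns were recently proved NP-hard [4,5].

For multi-layer networks, Paul and Chen [6] prove consistency of the global minimizer under a block model, leaving its computation aside. Rank-one tensor approximation is NP-hard [7], and a conditional $2^{\Omega(n)}$ bound for a rank-one Tucker problem appears in [8]. The closest general result is that of Lai, Lim and Ye [9]: quadratic optimization over the $k$-dimensional subspaces of $\mathbb R^n$ is NP-hard, for fixed or growing $k$. Their reductions start from graphs on $n$ vertices. They therefore give no exponent beyond order $n$, and cannot separate the relaxation from enumeration.

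We give two pairs of matching bounds.

- With unrestricted numbers of layers and attributes, the exact relaxed problem has exponent $\Theta(nk)$ under the exponential time hypothesis (ETH), for every fixed $k$ and for $k=n/8$. Enumeration has exponent $n\log_2k$.
- With one undirected layer, and unrestricted numbers of communities and attributes, the best additive error attainable in polynomial time has order $\omega^2\|XX^T\|_F^2/\sigma_k(A)^2$, unless P = NP.

Several ideas in the proofs come from elsewhere. The first lower bound uses the quadratic exponents of Strassen's degeneration of matrix multiplication to independent products [10]. The second uses a second-order perturbation gadget, in the spirit of [11,12], and the expansion of a group acting by conjugation, as in quantum expanders [13].

Section 2 states the problems, Section 3 gives the spectral algorithm, and Section 4 contains the results. Section 5 discusses their scope. All proofs are in Appendix A.

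## 2. Problem Formulation

We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and operator norms, and $\mathrm{Gr}(k,n)$ for the set of orthogonal projections of rank $k$ on $\mathbb R^n$. Inputs are rational, and $O^*(\cdot)$ hides a factor polynomial in the input length.

### 2.1. Multi-Layer Attributed Network

The data are $n\times n$ adjacency matrices $A^{(1)},\dots,A^{(m^*)}$, an $n\times p$ attribute matrix $X$, and positive weights. All layers in this article are undirected. Problem (4) of [1] is

$$
\mathrm{OPT}=\min_{C,S^{(m)},V}\ \sum_{m=1}^{m^*}\omega_m\|A^{(m)}-CS^{(m)}C^T\|_F^2+\omega_0\|X-CV^T\|_F^2, \tag{1}
$$

where $C\in\mathbb R^{n\times k}$, $S^{(m)}\in\mathbb R^{k\times k}$ and $V\in\mathbb R^{p\times k}$. We do not normalize the weights, since that only rescales the objective. Eliminating $S^{(m)}$ and $V$ gives $\mathrm{OPT}=\min_{P\in\mathrm{Gr}(k,n)}R(P)$, where

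$$
R(P)=\sum_m\omega_m\big(\|A^{(m)}\|_F^2-\|PA^{(m)}P\|_F^2\big)+\omega_0\|(I-P)X\|_F^2. \tag{2}
$$

In the *discrete problem*, $C$ is a 0/1 matrix with a single 1 in each row. The best $S^{(m)}$ and $V$ are then block averages, so enumeration solves it in time $O^*(k^n)$.

### 2.2. Single Attributed Network

For one layer $A$, take $\omega_1=1$ and $\omega_0=\omega$, and put $B=\omega XX^T$. Then

$$
R(P)=\operatorname{tr}\big((A^2+B)(I-P)\big)+\|PA(I-P)\|_F^2. \tag{3}
$$

In an orthonormal eigenbasis of $A$ with eigenvalues $a_i$,

$$
\|PA(I-P)\|_F^2=\operatorname{tr}(A^2P)-\operatorname{tr}(PAPA)=\sum_{i<j}(a_i-a_j)^2P_{ij}^2. \tag{4}
$$

This is the commutator identity of [3, Lemma 3]. Let $\sigma_k$ be the $k$th largest singular value of $A$. When $\sigma_k>0$, define

$$
\Delta=\|B\|_F^2/\sigma_k^2 .
$$

For $\lambda,\nu\ge0$, the objective of PAF, Equation (5) of [1], is

$$
\begin{aligned}
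\mathcal H={}&\|A-C_1SC_2^T\|_F^2+\frac\omega2\sum_{i=1}^2\|X-C_iV^T\|_F^2+\lambda\|C_1-C_2\|_F^2\\
&+\nu\big(\|C_1\|_F^2+\|C_2\|_F^2+\|S\|_F^2+\|V\|_F^2\big).
\end{aligned}
$$

We denote its infimum by $\mathrm{OPT}_{\lambda,\nu}$.

## 3. Learning Algorithm

Equation (3) suggests using the leading eigenvectors of $A^2+B$, much as in [2]. This can fail even for very weak attributes. Let $A$ be a single edge, $k=1$ and $B=\operatorname{diag}(b,0)$ with $b>0$. The leading eigenvector of $A^2+B$ has loss $2$, whereas an eigenvector of $A$ has loss $1+b/2$. The following modification keeps the positive and negative eigenspaces of $A$ apart.

**Algorithm 1** Sign-Split Spectral Factorization.

**Input:** a symmetric matrix $A$, attributes $X$, a weight $\omega$, and the number of communities $k$.

**Output:** factors $C,S,V$.

1. Let $\Pi_+$ be the spectral projection of $A$ for $[0,\infty)$, and let $\Pi_-=I-\Pi_+$.
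2. Form $B_d=\Pi_+B\Pi_++\Pi_-B\Pi_-$ and $\Sigma=A^2+B_d$.
3. Diagonalize $\Sigma$ separately on the ranges of $\Pi_+$ and $\Pi_-$. Among all the orthonormal eigenvectors obtained, take $k$ with the largest eigenvalues as the columns of $C$.
4. **return** $C$, $S=C^TAC$ and $V=X^TC$.

As usual, we treat a symmetric eigendecomposition as an exact polynomial-time operation. Labels can be obtained by clustering the rows of $C$, as in [1]. Our guarantee concerns the objective value.

## 4. Theoretical Analysis

### 4.1. The Relaxation versus Enumeration

ETH asserts that, for some $c>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{cN})$. We work with 1-in-3 SAT, in which each clause has three literals and exactly one must be true. The first proposition stores $\Omega(dk)$ Boolean variables in a $k$-dimensional subspace of $\mathbb R^d$.

**Proposition 1.** *Let $k,g\ge1$ be integers, and put $r=\lceil k/2\rceil$, $N=gr^2$ and $d=k+2gr$. From a 1-in-3 SAT instance with at most $N$ variables and $N$ clauses, one can construct in time polynomial in $N$ a quadratic polynomial $\varphi$ in the entries of a symmetric $d\times d$ matrix with the following properties.*

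- *The coefficients of $100N\varphi$ are integers of magnitude $(100N)^{O(k^2)}$.*
- *The minimum of $\varphi$ on $\mathrm{Gr}(k,d)$ is at most $1/50$ if the instance is satisfiable, and exceeds $1/4$ otherwise.*

**Proof.** Given in Appendix A.1. □

**Proposition 2.** *From a rational quadratic polynomial $\varphi$ on $\mathrm{Gr}(k,d)$, one can construct in polynomial time a rational number $\alpha$ and an instance of (1) with $n=4d$ nodes such that*

$$
\alpha+\min\varphi-\tfrac18\le\mathrm{OPT}\le\alpha+\min\varphi .
$$

*Each layer is a simple graph with one or two edges, and $X$ has entries in $\{0,\pm1\}$. If $b$ bounds the magnitudes and a common denominator of the coefficients of $\varphi$, then $(2bd)^{O(1)}$ bounds those of the weights.*

**Proof.** Given in Appendix A.2. □

**Theorem 1.** *Consider deciding whether $\mathrm{OPT}\le t$ in (1), with the numbers of layers and attributes part of the input.*

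*(a) The problem can be solved in time $O^*(2^{O(nk)})$.*

*(b) Under ETH, there is an absolute constant $c_1>0$ such that, for every fixed $k\ge1$, it cannot be solved in time $O^*(2^{c_1nk})$. This holds even with equal weights, simple layers and attributes in $\{0,\pm1\}$.*

*(c) Under ETH, and with weights written in binary, it cannot be solved in time $O^*(2^{c_1nk})$ on instances with $n=8k$.*

**Proof.** Given in Appendix A.3. □

Under ETH, it follows that for every $b$ and all sufficiently large fixed $k$, the relaxed problem cannot be solved in time $O^*(k^{bn})$. For $n=8k$, its exponent is $\Theta(n^2)$, against $O(n\log n)$ for the discrete problem.

### 4.2. The Attainable Error for One Layer

The guarantee for Algorithm 1 needs no spectral gap and no bound on the attributes.

**Proposition 3.** *For every symmetric $A$ with $\sigma_k>0$ and every $X$, the output of Algorithm 1 satisfies $R(CC^T)\le\mathrm{OPT}+3\Delta$.*

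**Proof.** Given in Appendix A.4. □

For the lower bound, fix an integer $\ell\ge1$. A *template* is a symmetric, entrywise nonnegative, rational $6N\times6N$ matrix $L$ with zero diagonal, at most six nonzero entries per row, and row sums at most 1. It defines

$$
A_0=\bigoplus_{i=1}^6(\ell+i)I_N,\qquad B_0=(\ell+7)^2I-A_0^2+L,
$$

$$
f_0(P)=\operatorname{tr}(PA_0PA_0)+\operatorname{tr}(B_0P),\qquad f^*=\max_{P\in\mathrm{Gr}(3N,6N)}f_0(P).
$$

**Proposition 4.** *There is an absolute rational constant $\theta\in(0,1)$ such that, for every fixed $\ell$, given a template and a rational $\tau\ge N$, it is NP-hard to distinguish $f^*\ge\tau$ from $f^*\le\tau-6\theta N$.*

**Proof.** Given in Appendix A.5. □

**Proposition 5.** *Fix $\ell$, an integer $s\ge1$, and rational $\omega>0$ and $\lambda,\nu\ge0$. From a template one can construct in polynomial time a binary matrix $X$ and a disjoint union $A$ of cliques of size at most $s(\ell+6)$. With $k=3N$ and $Q=\|A\|_F^2+\operatorname{tr}B$, they satisfy*

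$$
\sigma_k\ge s(\ell+3),\quad \operatorname{rank}B\le6N,\quad \|B\|_2\le17s^2(\ell+3),\quad Q\le6Ns^2(\ell+7)^2 .
$$

*Both $\mathrm{OPT}$ and $\mathrm{OPT}_{\lambda,\nu}$ lie within $K'sN$ of $Q-s^2f^*$, where $K'$ depends only on $\ell,\omega,\nu$.*

**Proof.** Given in Appendix A.6. □

**Theorem 2.** *Consider one undirected layer with $\sigma_k>0$, with $k$ and the number of attributes part of the input.*

*(a) Factors with loss at most $\mathrm{OPT}+3\Delta$ in (1) can be found in polynomial time.*

*(b) There is an absolute constant $c_2>0$ such that, for all fixed rational $\omega>0$, $\lambda,\nu\ge0$ and $\eta\in(0,1]$, it is NP-hard to distinguish, given $(A,X,k,t)$,*

$$
\mathrm{OPT}\le t\qquad\text{from}\qquad \mathrm{OPT}\ge\max\{t+c_2\Delta,\ (1+c_2\eta^2)t\}.
$$

*The same holds for $\mathrm{OPT}_{\lambda,\nu}$. In the hard instances $X$ is binary, $\|B\|_2\le\eta\sigma_k^2$, and $A$ is a disjoint union of cliques whose sizes are bounded in terms of $\eta,\omega,\nu$.*

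**Proof.** Given in Appendix A.7. □

Unless P = NP, neither objective therefore has a polynomial-time approximation scheme. No polynomial-time implementation of PAF, whatever its initialization, can improve the guarantee $3\Delta$ by more than an absolute factor.

## 5. Conclusions

We have found two limits on strengthening the convergence theorem of [1]. Under ETH, with many layers and large fixed $k$, solving the relaxation exactly costs more than the enumeration it was meant to replace. With one layer, attributes make even approximation NP-hard, and a spectral method attains the best possible order of error.

Both results concern worst-case objective values, so they do not conflict with good recovery under a block model. Theorem 1 uses polynomially many layers and a small relative gap, which is inverse polynomial when $k$ is fixed. In Theorem 2(b), both $k$ and $p$ grow linearly with $n$. We leave open the complexity of one undirected layer with a bounded number of attributes.

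## Abbreviations

| Abbreviation | Meaning |
|---|---|
| ETH | exponential time hypothesis |
| PAF | penalized alternating factorization |
| SAT | satisfiability |

## Appendix A. Proofs of the Theoretical Results

### Appendix A.1. Proof of Proposition 1

Add dummy variables until there are $N$. Index them by $e=(h,i,j)$, with $1\le h\le g$ and $0\le i,j<r$. Represent truth by $+1$ and falsehood by $-1$. For each clause, let $\chi(x)$ be 1 plus the sum of its three literals. On sign vectors, $\chi$ is an even integer, and it vanishes exactly when the clause is satisfied.

Put $\varepsilon=1/(100N)$ and $\delta=\varepsilon^{2r^2+2}$. For $x\in\mathbb R^N$, define a $2gr\times k$ matrix $\mathcal Y(x)$ with rows named $(h,i)$ and $(h,j)'$ and columns $0,\dots,k-1$. Set

$$
\mathcal Y(x)_{(h,i),\,i+j}=\mathcal Y(x)_{(h,j)',\,i+j}=\varepsilon^{(i-j)^2}x_{(h,i,j)},
$$

and let all other entries be zero. These positions are distinct, and $i+j\le2r-2<k$. Reading out-of-range variables as zero, we have

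$$
\varepsilon^{-2(i-j)^2}\big(\mathcal Y(x)\mathcal Y(x)^T\big)_{(h,i),(h,j)'}=x_e^2+\sum_{u\ne0}\varepsilon^{2u^2}x_{(h,i,j+u)}x_{(h,i+u,j)}, \tag{A1}
$$

because $(i-j-u)^2+(i-j+u)^2=2(i-j)^2+2u^2$. By Cauchy–Schwarz, the last sum has magnitude at most $\varepsilon^2\|x\|^2$.

Write $P\in\mathrm{Gr}(k,d)$ as $\begin{pmatrix}*&Y^T\\Y&Z\end{pmatrix}$, with a $k\times k$ upper left block. Define linear functions of $P$ by

$$
x_e=\frac{Y_{(h,i),\,i+j}}{\delta\,\varepsilon^{(i-j)^2}},\qquad z_e=\frac{Z_{(h,i),(h,j)'}}{\delta^2\varepsilon^{2(i-j)^2}},
$$

and set

$$
\varphi(P)=\varepsilon\|x\|^2+\sum_e(z_e-1)^2+\sum_\chi\chi(x)^2+\delta^{-4}\|Y-\delta\mathcal Y(x)\|_F^2+\operatorname{tr}Z .
$$

Every term is nonnegative. The coefficients are as stated, and their bit length is polynomial because $k^2\le4N$.

We claim that

$$
\|x\|^2\le25N,\quad\|Y-\delta\mathcal Y(x)\|_F\le\delta^2,\quad Z\preceq I/2\quad\Longrightarrow\quad|z_e-x_e^2|\le\varepsilon\ \text{ for all }e. \tag{A2}
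$$

The hypotheses give $\|\mathcal Y(x)\|_F\le8\sqrt N$ and $\|Y\|_F\le9\delta\sqrt N$. From $P^2=P$ we get $Z-Z^2=YY^T$. Hence $Z\preceq2YY^T$ and $\operatorname{tr}Z\le162\delta^2N$. It follows that

$$
\|Z-\delta^2\mathcal Y(x)\mathcal Y(x)^T\|_F\le17\delta^3\sqrt N+162^2\delta^4N^2 .
$$

The denominator of $z_e$ is at least $\delta^3/\varepsilon^2$. Together with (A1), this yields

$$
|z_e-x_e^2|\le\varepsilon^2\big(25N+17\sqrt N+162^2\delta N^2\big)\le43N\varepsilon^2\le\varepsilon,
$$

which proves (A2).

Suppose that $x$ is a satisfying sign vector. Take $Y=\delta\mathcal Y(x)$, so that $\|Y\|_2<1/2$, and let

$$
P=\begin{pmatrix}\frac12\big(I+\sqrt{I-4Y^TY}\big)&Y^T\\ Y&\frac12\big(I-\sqrt{I-4YY^T}\big)\end{pmatrix}.
$$

A singular value decomposition of $Y$ shows that $P\in\mathrm{Gr}(k,d)$. By (A2),

$$
\varphi(P)\le\tfrac1{100}+N\varepsilon^2+162\delta^2N\le\tfrac1{50}.
$$

Conversely, suppose that $\varphi(P)\le1/4$. Then (A2) applies, $|z_e-1|\le1/2$ and $|\chi(x)|\le1/2$. Thus $0.49\le x_e^2\le1.51$, so $x_e$ is within $0.3$ of its sign. Every clause has $|\chi(\operatorname{sign}x)|\le0.5+0.9<2$. Hence $\operatorname{sign}x$ satisfies the instance. □

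### Appendix A.2. Proof of Proposition 2

Using $\operatorname{tr}P=k$, make $\varphi$ homogeneous of degree two without changing its values on $\mathrm{Gr}(k,d)$. Put $F_{ij}=e_ie_j^T+e_je_i^T$, also when $i=j$, and

$$
\beta(ij,uw)=\operatorname{tr}(PF_{ij}PF_{uw})=2(P_{iu}P_{jw}+P_{iw}P_{ju}).
$$

For all indices,

$$
4P_{ij}P_{uw}=\beta(iu,jw)+\beta(iw,ju)-\beta(ij,uw).
$$

So $-\varphi$ is a rational combination of the functions $\beta(e,f)$, where $e,f$ are unordered index pairs. We have $\beta(e,e)=\|PF_eP\|_F^2$ and, for $e\ne f$,

$$
\pm2\beta(e,f)=\|P(F_e\pm F_f)P\|_F^2-\|PF_eP\|_F^2-\|PF_fP\|_F^2 .
$$

With the appropriate choice of signs, only terms $\|PF_eP\|_F^2$ can have negative coefficients. Add a large multiple of the constant function $\sum_{i,j}\|PF_{ij}P\|_F^2=2(k^2+k)$. This gives

$$
\sum_m\gamma_m\|PG_mP\|_F^2=\text{const}-\varphi(P),
$$

where $\gamma_m>0$ and each $G_m$ is some $F_e$, or some $F_e\pm F_f$ with $e\neq f$.

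Give each index $i$ a cell of four nodes. Let column $i$ of $X$ equal $(1,1,-1,-1)$ on that cell and zero elsewhere. Then $W=X/2$ has orthonormal columns. If $E$ is the adjacency matrix of one edge between cells $i$ and $j$, then $W^TEW=\pm F_{ij}/4$. Both signs can be obtained without loops, even when $i=j$. Hence there is a simple graph with at most two edges such that $W^TA^{(m)}W=G_m/4$.

Set $\omega_m=16\gamma_m$, $\Gamma=2\sum_m\omega_m\|A^{(m)}\|_F^2$ and $\omega_0=\Gamma^2$. These weights have the stated size. For a computable constant $\alpha$,

$$
R(WPW^T)=\alpha+\varphi(P)\qquad\text{for all }P\in\mathrm{Gr}(k,d),
$$

which gives the upper bound.

Now let $P'\in\mathrm{Gr}(k,4d)$ and $\xi=k-\operatorname{tr}(W^TP'W)\ge0$. Choose $P\in\mathrm{Gr}(k,d)$ whose range contains that of $W^TP'W$. Then $\|P'-WPW^T\|_F^2=2\xi$. The attribute term of (2) is larger by $4\omega_0\xi$ at $P'$ than at $WPW^T$. The layer term is $\Gamma$-Lipschitz in the Frobenius norm. Therefore

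$$
R(P')\ge\alpha+\varphi(P)+4\Gamma^2\xi-\Gamma\sqrt{2\xi}\ge\alpha+\varphi(P)-\tfrac18 .\qquad\square
$$

### Appendix A.3. Proof of Theorem 1

(a) The solvability of $s$ polynomial equations and inequalities of degree at most $D$ in $v$ real variables can be decided in time $O^*((sD)^{O(v)})$ [14, Theorem 1.1]. Apply this to $U\in\mathbb R^{n\times k}$ with the two quartic conditions $\|U^TU-I\|_F^2=0$ and

$$
\sum_m\omega_m\big(\|A^{(m)}\|_F^2-\|U^TA^{(m)}U\|_F^2\big)+\omega_0\big(\|X\|_F^2-\|U^TX\|_F^2\big)\le t .
$$

(b) We use the sparsification lemma [15] and the linear-size reduction from 3-SAT to 1-in-3 SAT [16]. Under ETH, they give $c_0>0$ such that 1-in-3 SAT with at most $N_0$ variables and $N_0$ clauses cannot be solved in time $O(2^{c_0N_0})$. Put $c_1=c_0/64$.

For fixed $k$, apply Propositions 1 and 2 with $g=\lceil N_0/r^2\rceil$. The instance is satisfiable exactly when $\mathrm{OPT}\le\alpha+1/8$. Since $k\le2r$,

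$$
nk=4k^2+8grk\le32N\le32(N_0+r^2).
$$

After clearing denominators, the weights are integers of size polynomial in $N_0$. Repeating layers and columns of $X$ therefore makes all weights equal at polynomial cost. An $O^*(2^{c_1nk})$ algorithm would solve the original instance in time $O^*(2^{c_0N_0/2})$, a contradiction.

(c) Take $g=1$, $r=\lceil\sqrt{N_0}\rceil$ and $k=2r$, and keep the weights in binary. Then $n=8k$ and $nk=(32+o(1))N_0$, which gives the same contradiction. □

### Appendix A.4. Proof of Proposition 3

Let $\hat P=CC^T$ and $B_o=B-B_d$. Put $b_d=\|B_d\|_F$ and $b_o=\|B_o\|_F$, so that $b_d^2+b_o^2=\|B\|_F^2$. Let $\mu^2$ be the $k$th largest eigenvalue of $\Sigma$. Since $B_d\succeq0$, we have $\mu\ge\sigma_k$.

Fix $P\in\mathrm{Gr}(k,n)$ and put $D=\operatorname{tr}(\Sigma(\hat P-P))\ge0$. Because $\hat P$ commutes with $\Pi_\pm$, we have $\operatorname{tr}(B_o\hat P)=0$. By (3),

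$$
R(\hat P)-R(P)=\|\hat PA(I-\hat P)\|_F^2+\operatorname{tr}(B_oP)-D-\|PA(I-P)\|_F^2. \tag{A3}
$$

*The first term.* The matrix $Y=\hat P(\Sigma^{1/2}-|A|)$ satisfies $\Sigma^{1/2}Y+Y|A|=\hat PB_d$. Taking the inner product with $Y$ gives $\mu\|Y\|_F\le b_d$. Also $Y(I-\hat P)=-\hat P|A|(I-\hat P)$. Since $A=(\Pi_+-\Pi_-)|A|$, and the orthogonal matrix $\Pi_+-\Pi_-$ commutes with $\hat P$,

$$
\|\hat PA(I-\hat P)\|_F^2\le b_d^2/\mu^2. \tag{A4}
$$

*Small eigenvalues of $A$.* Write $(\cdot)_+$ for the positive part of a symmetric matrix, and let $Z=(\mu^2I-\Sigma)_+$. Then

$$
D=\operatorname{tr}\big((\Sigma-\mu^2I)_+(I-P)\big)+\operatorname{tr}(ZP)\ge\operatorname{tr}(ZP).
$$

As $0\preceq Z\preceq\mu^2I$, we obtain $\|ZP\|_F\le\mu\sqrt D$. The positive part is the nearest-point map onto a convex cone, so it is 1-Lipschitz in the Frobenius norm. Thus $\|Z-(\mu^2I-A^2)_+\|_F\le b_d$.

Let $\Pi$ be the spectral projection of $A$ for $(-\mu/2,\mu/2)$. Then

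$$
\tfrac34\mu^2\|\Pi P\|_F\le\|(\mu^2I-A^2)_+P\|_F\le\mu\sqrt D+b_d,
$$

and hence

$$
\operatorname{tr}(\Pi B_o\Pi P)\le b_o\|\Pi P\|_F\le D+\frac{4b_o^2}{9\mu^2}+\frac{4b_ob_d}{3\mu^2}. \tag{A5}
$$

*The remaining entries.* In an eigenbasis of $A$, the matrix $B'=B_o-\Pi B_o\Pi$ is supported on pairs with $|a_i-a_j|\ge\mu/2$. Therefore

$$
2B'_{ij}P_{ij}\le(a_i-a_j)^2P_{ij}^2+4(B'_{ij})^2/\mu^2 .
$$

Summing over $i<j$ and using (4) gives

$$
\operatorname{tr}(B'P)\le\|PA(I-P)\|_F^2+2b_o^2/\mu^2. \tag{A6}
$$

Substitute (A4)–(A6) into (A3), and use $\frac43b_ob_d\le b_d^2+\frac49b_o^2$. The result is

$$
R(\hat P)-R(P)\le\big(2b_d^2+\tfrac{26}9b_o^2\big)/\mu^2\le3\Delta.\qquad\square
$$

### Appendix A.5. Proof of Proposition 4

In this proof, $K$ denotes an absolute constant that may change from line to line. We use two published results.

1. **Gap Max-Cut [17].** For a graph $G$ on $v$ vertices, let $u(z)$ count the edges left uncut by $z\in\{\pm1\}^v$, and let $u(G)=\min_zu(z)$. There is a rational $\gamma\in(0,1)$ such that, given a simple graph of maximum degree three and a rational $u_0\in[0,3v/2]$, it is NP-hard to distinguish $u(G)\le u_0$ from $u(G)\ge u_0+\gamma v$.

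2. **Selberg's expansion theorem [18, Theorem 4.4.2].** For primes $q$, the Cayley graphs of $SL_2(\mathbb F_q)$ generated by $g_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $g_2=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ have a uniform spectral gap. Equivalently, for every orthogonal representation $\rho$ and every vector $w$ with group average $\bar w$,
$$\|w-\bar w\|\le K\sum_{i=1}^2\|\rho(g_i)w-w\|.$$

The absolute constants $\delta\in(0,1]$, $\varepsilon\in(0,1/36]$ and $q_0$ are chosen at the end. Take a prime $q$ between $\max(v,q_0)$ and twice that number. Identify the vertices of $G$ with distinct elements of $\mathbb F_q$, and write $G$ also for the adjacency matrix.

Index $\mathbb R^N$ by pairs $(a,x)$, where $a$ is a vertex and $x\in\mathbb F_q\cup\{\infty\}$. Thus $N=v(q+1)$. Define permutation matrices

$$
T_1:(a,x)\mapsto(a,x+1),\quad T_2:(a,x)\mapsto(a,-1/x),\quad T_3:(a,x)\mapsto(a,x+a).
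$$

All three commute with $D_z=\operatorname{diag}(z)\otimes I_{q+1}$. The next lemma is an approximate converse.

**Lemma A1.** *Let $J$ be a symmetric orthogonal $N\times N$ matrix, and let $\beta=\sum_{i=1}^3\|JT_i-T_iJ\|_F$. Then $\|J-D_z\|_F\le K(\beta+\sqrt v)$ for some $z\in\{\pm1\}^v$.*

**Proof.** Let $SL_2(\mathbb F_q)$ act on $x$ by fractional linear maps, and on matrices by conjugation. The average $\bar J$ satisfies $\|J-\bar J\|_F\le K\beta$ and $\|\bar J\|_2\le1$. The action on the projective line is 2-transitive, so

$$
\bar J=Y\otimes I+Y'\otimes\frac{\mathbf 1\mathbf 1^T}{q+1}.
$$

Both $Y$ and $Y+Y'$ have operator norm at most 1. Hence $\|Y'\|_F\le2\sqrt v$ and $\|J-Y\otimes I\|_F\le K(\beta+\sqrt v)$. The commutator of $Y\otimes I$ with $T_3$ consequently has Frobenius norm at most $K(\beta+\sqrt v)$.

Block $(a,b)$ of this commutator is $Y_{ab}$ times the difference of two translation matrices. For $a\ne b$, that difference has squared Frobenius norm $2q\ge q+1$. So the diagonal part $D$ of $Y\otimes I$ satisfies $\|J-D\|_F\le K(\beta+\sqrt v)$.

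Take $z_a=\operatorname{sign}Y_{aa}$, with either sign at zero. Then $D_z$ is a nearest orthogonal matrix to $D$, and so $\|J-D_z\|_F\le2\|J-D\|_F$. □

Define a symmetric matrix $M$, made of $6\times6$ blocks of size $N$, by

$$
M_{i,i+1}=I\ \ (1\le i\le5),\qquad M_{i,i+3}=T_i\ \ (1\le i\le3),\qquad M_{13}=\delta\,G\otimes I .
$$

All other blocks on or above the diagonal are zero. Each row has at most six nonzero entries, all in $(0,1]$.

Let $\mathcal J$ be the set of matrices $J=\bigoplus_{i=1}^6J_i$ with symmetric orthogonal blocks. Put

$$
\Psi(J)=\sum_{i<j}\|J_iM_{ij}+M_{ij}J_j\|_F^2,\qquad \psi=8\delta^2(q+1)u(G).
$$

Note that $\Psi(J)\le72N$ and $\psi\le12\delta^2N$.

**Lemma A2.** *Some $J\in\mathcal J$ of trace zero has $\Psi(J)=\psi$. Every $J\in\mathcal J$ has $\Psi(J)\ge\psi-K\delta^2(\delta+q^{-1/2})N$.*

**Proof.** For $J_i=(-1)^iD_z$, only the pair $(1,3)$ contributes. Its contribution is

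$$
\delta^2(q+1)\sum_{a,b}G_{ab}(z_a+z_b)^2=8\delta^2(q+1)u(z).
$$

An optimal cut gives the first claim.

For the second, we may assume $\Psi(J)\le12\delta^2N$. The pairs $(i,i+1)$ give $\|J_i-(-1)^{i-1}J_1\|_F\le K\delta\sqrt N$. The pairs $(i,i+3)$ then give $\|J_1T_i-T_iJ_1\|_F\le K\delta\sqrt N$. By Lemma A1, both $J_1$ and $J_3$ lie within $\zeta=K(\delta+q^{-1/2})\sqrt N$ of a common $D_z$. Since $\|G\|_2\le3$, the pair $(1,3)$ yields

$$
\sqrt{\Psi(J)}/\delta\ge\sqrt{8(q+1)u(z)}-6\zeta .
$$

The claim follows from $(a-b)_+^2\ge a^2-2ab$ for $a,b\ge0$ and from $8(q+1)u(z)\le12N$. □

Define $W$ by $W_{ii}=0$ and $W_{ij}=2M_{ij}/|i-j|$, so that $\|W\|_2\le12$. For a matrix $P$ with blocks $P_{ij}$, put

$$
h(P)=\sum_{i<j}(i-j)^2\|P_{ij}-\varepsilon W_{ij}\|_F^2 .
$$

**Lemma A3.** *For each $J\in\mathcal J$ of trace zero, some $P\in\mathrm{Gr}(3N,6N)$ has $h(P)\le\varepsilon^2\Psi(J)+K\varepsilon^3N$. For each orthogonal projection $P$, some $J\in\mathcal J$ has $h(P)\ge\varepsilon^2\Psi(J)-K\varepsilon^3N$.*

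**Proof.** Given $J\in\mathcal J$, let $P_J=(I+J)/2$ and $\mathcal C(Y)=(Y+JYJ)/2$. The map $\mathcal C$ acts on each block as an orthogonal projection for the Frobenius inner product, and

$$
\sum_{i<j}(i-j)^2\|\mathcal C(W)_{ij}\|_F^2=\Psi(J). \tag{A7}
$$

For the first claim, let $Y=(WJ-JW)/2$, which is skew-symmetric, and take $P=e^{\varepsilon Y}P_Je^{-\varepsilon Y}$. Since $YP_J-P_JY=W-\mathcal C(W)$,

$$
\|P-P_J-\varepsilon W+\varepsilon\mathcal C(W)\|_2\le K\varepsilon^2 .
$$

The matrix $P_J$ is block diagonal, so the claim follows from (A7).

For the second claim, we may assume $h(P)\le72\varepsilon^2N$. Split $P=P_d+P_o$ into its block-diagonal part and the rest. Then $\|P_o\|_F^2\le K\varepsilon^2N$. The eigenvalues of $P_d$ lie in $[0,1]$, and $\operatorname{tr}(P_d-P_d^2)=\|P_o\|_F^2$.

Round these eigenvalues, block by block, to the nearer of 0 and 1. This gives a projection $P_J$ with $J\in\mathcal J$. As $\min(x,1-x)^2\le x(1-x)$ on $[0,1]$, the difference $E=P-P_J$ satisfies

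$$
\|E\|_F^2\le2\|P_o\|_F^2\le K\varepsilon^2N .
$$

Expanding $P^2=P$ gives $JE+EJ=-2E^2$, that is, $\mathcal C(E)=-JE^2$. Every block of $\mathcal C(E)$ therefore has trace norm at most $\|E\|_F^2$. For $i\ne j$ we have $P_{ij}=E_{ij}$, and so

$$
\|P_{ij}-\varepsilon W_{ij}\|_F^2\ge\|\mathcal C(E)_{ij}-\varepsilon\mathcal C(W)_{ij}\|_F^2\ge\varepsilon^2\|\mathcal C(W)_{ij}\|_F^2-2\varepsilon\|W\|_2\|E\|_F^2 .
$$

Summing and using (A7) proves the claim. □

To finish, choose $\delta$ rational and small, then $q_0$ large, and then $\varepsilon$ rational and small. By Lemmas A2 and A3, this can be done so that

$$
\Big|\min_{\mathrm{Gr}(3N,6N)}h-\varepsilon^2\psi\Big|\le\theta N,\qquad\theta=\gamma\varepsilon^2\delta^2 .
$$

These choices do not depend on $G$ or $\ell$.

Set $L_{ij}=\varepsilon(i-j)^2W_{ij}=2\varepsilon|i-j|M_{ij}$. Its row sums are at most $36\varepsilon\le1$, so $L$ is a template. Applying (4) to $A_0$ and completing the square gives, on $\mathrm{Gr}(3N,6N)$,

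$$
f_0(P)=\kappa-h(P),\qquad\kappa=3N(\ell+7)^2+2\varepsilon^2\|M\|_F^2 .
$$

Take $\tau=\kappa-8\varepsilon^2\delta^2(q+1)u_0-\theta N$, which is at least $N$. If $u(G)\le u_0$, then $f^*\ge\tau$. If $u(G)\ge u_0+\gamma v$, then $f^*\le\tau-6\theta N$. □

### Appendix A.6. Proof of Proposition 5

Here $K'$ depends only on $\ell,\omega,\nu$ and may change from line to line. Let $a_\alpha$, for $1\le\alpha\le6N$, be the diagonal entries of $A_0$. The diagonal entries of $B_0$ lie in $[2\ell+13,12\ell+48]$, so $B_0\succeq0$ by diagonal dominance.

*Construction.* Take disjoint cliques $\mathcal K_\alpha$ of sizes $sa_\alpha$. Let the columns of $U$ be their normalized indicator vectors. The adjacency matrix is $A=\tilde A-I$, where $\tilde A=sUA_0U^T\succeq0$.

For each $\alpha<\beta$, give $X$ exactly $\lfloor sL_{\alpha\beta}/(\omega\sqrt{a_\alpha a_\beta})\rfloor$ columns equal to the indicator of $\mathcal K_\alpha\cup\mathcal K_\beta$. Each such column adds $\omega s\sqrt{a_\alpha a_\beta}$ to entry $(\alpha,\beta)$ of $U^TBU$, and $\omega sa_\alpha$ to entry $(\alpha,\alpha)$. Since $a_\alpha/a_\beta\le4$, these columns contribute at most $2s^2$ to each diagonal entry. Now add as many copies of the indicator of $\mathcal K_\alpha$ as possible while keeping entry $(\alpha,\alpha)$ at most $s^2(B_0)_{\alpha\alpha}$.

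Then $B=UB'U^T$ with $0\le B'\le s^2B_0$ entrywise. Each row of $s^2B_0-B'$ has at most seven nonzero entries, each at most $\omega s(\ell+6)$. Writing $\tilde B=s^2UB_0U^T$, we obtain $\|B-\tilde B\|_2\le K's$.

The rank of $B$ is at most $6N$. The other size bounds follow from

$$
\sigma_k=s(\ell+4)-1,\qquad\|B\|_2\le s^2(12\ell+49),\qquad Q\le s^2\operatorname{tr}(A_0^2+B_0).
$$

For $P_1,P_2\in\mathrm{Gr}(k,n)$, define

$$
\Phi(P_1,P_2)=\operatorname{tr}(P_1AP_2A)+\tfrac12\operatorname{tr}\big(B(P_1+P_2)\big),
$$

and define $\tilde\Phi$ in the same way from $\tilde A$ and $\tilde B$. Since $k=3N$, we have $|\Phi-\tilde\Phi|\le K'sN$.

*Lower bound.* Given any factors, choose $P_i\in\mathrm{Gr}(k,n)$ whose range contains the columns of $C_i$. Dropping the penalties gives $\mathcal H\ge Q-\Phi(P_1,P_2)$. Cauchy–Schwarz, applied to the matrices $\tilde A^{1/2}P_i\tilde A^{1/2}$, gives

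$$
\tilde\Phi(P_1,P_2)\le\frac12\sum_{i=1}^2\tilde\Phi(P_i,P_i)=\frac{s^2}2\sum_{i=1}^2f_0(U^TP_iU).
$$

Each $U^TP_iU$ is a positive semidefinite contraction of rank at most $k$. It is therefore dominated by a member of $\mathrm{Gr}(3N,6N)$. The function $f_0$ is monotone on positive semidefinite matrices because $A_0,B_0\succeq0$. Hence $\tilde\Phi\le s^2f^*$, and

$$
\mathcal H\ge Q-s^2f^*-K'sN .
$$

Taking $C_1=C_2$ and $\nu=0$ gives the same bound for $\mathrm{OPT}$.

*Upper bound.* Let $OO^T$ maximize $f_0$ on $\mathrm{Gr}(3N,6N)$, with $O^TO=I_k$. Take

$$
C_1=C_2=s^{1/2}UO,\qquad S=s^{-1}O^TU^TAUO,\qquad V=s^{-1/2}X^TUO .
$$

With $P=UOO^TU^T$, the unpenalized loss is $Q-\Phi(P,P)\le Q-s^2f^*+K'sN$. The splitting penalty is zero. Moreover,

$$
\|C_i\|_F^2=sk,\qquad\|S\|_F^2\le k(\ell+6)^2,\qquad\|V\|_F^2\le k\|B\|_2/(s\omega).
$$

The ridge penalty is thus at most $K'sN$, which proves the upper bound for both objectives. □

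### Appendix A.7. Proof of Theorem 2

Part (a) is Proposition 3. For part (b), put $\ell=\lceil17/\eta\rceil$. Apply Proposition 5 to the templates of Proposition 4, with a fixed integer $s\ge K'/\theta$. Then $\|B\|_2/\sigma_k^2\le17/(\ell+3)\le\eta$. Set

$$
t=Q-s^2\tau+\theta s^2N\le Q .
$$

If $f^*\ge\tau$, both optimal values are at most $t$. If $f^*\le\tau-6\theta N$, both are at least $t+4\theta s^2N$. Finally, since $\ell+7\le25/\eta$,

$$
\Delta\le6N\|B\|_2^2/\sigma_k^2\le1734\,s^2N,\qquad \eta^2t\le3750\,s^2N .
$$

The theorem follows with $c_2=\theta/1000$. □
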